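# Convergence of a second-order Eulerian–Lagrangian adjoint method for one-dimensional convex conservation laws

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove an error estimate for the second-order Eulerian–Lagrangian method of Chertock, Herty and Kurganov, whose own analysis covers only a diffusive first-order substitute. We consider a one-dimensional scalar conservation law with a uniformly convex $C^2$ flux, no source term and bounded initial data. The terminal data of the adjoint equation are Lipschitz continuous, and the ratio $\Delta t/\Delta x$ is fixed and sufficiently small. At positive times the computed adjoint converges uniformly in space to the reversible solution, shock regions included, with order $3/8$ up to a logarithm. If the initial data are one-sided Lipschitz, the estimate holds down to $t=0$ and yields convergence of the gradients of smoothed tracking functionals. No discrete one-sided Lipschitz condition is used.

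**Keywords** Optimal control · Scalar conservation laws · Central-upwind schemes · Discrete characteristics · Error estimates

## 1 Introduction

This paper deals with the computation of gradients in optimization problems constrained by a hyperbolic conservation law. In the model problem, the control $u_0$ is to be chosen so that the state at time $T$ is close to a target $u_d$:

$$\min_{u_0}\ \frac12\int_{\mathbb R}\big(u(x,T)-u_d(x)\big)^2dx, \tag{1.1a}$$

where $u$ is the entropy solution of

$$u_t+f(u)_x=0,\qquad u(x,0)=u_0(x),\qquad x\in\mathbb R,\ t>0. \tag{1.1b}$$

Gradients of this functional and of its smoothed versions are obtained from the adjoint problem

$$p_t+f'(u)p_x=0,\qquad p(x,T)=p_T(x). \tag{1.2}$$

Once shocks form, (1.2) has many solutions. The relevant one is the reversible solution of Bouchut and James [1].

Convergence to this solution was proved in [10,23] for first-order schemes under a discrete one-sided Lipschitz condition (OSLC). Discontinuous terminal data were later treated by enlarging the numerical viscosity [9] or by modifying the data near shocks [21], and boundary controls were included in [22]. These later results concern monotone schemes. For higher-order discretizations, stability and order conditions of Runge–Kutta adjoints were studied in [11], and consistency of a WENO adjoint for smooth solutions in [8]. Rates are known for upwind transport in a given one-sided Lipschitz field [6] and for forward particle paths in front tracking and viscous approximations [4].

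Chertock, Herty and Kurganov [2] solve (1.1b) by a second-order central-upwind scheme [13], and (1.2) by tracing characteristics backward through the piecewise linear reconstruction. They report that they could not prove convergence of this method. Their Theorems 5.1 and 5.2 concern a first-order state approximation that satisfies the discrete OSLC, with the characteristics projected onto the grid after every step. One obstacle is that limited second-order schemes can increase the largest upward jump. Convergence of the *state* has been proved by other means for several such schemes [15,17,18,20]; see also [12]. Convergence in $L^1$ is not enough here, however, because a spike one cell wide could carry a discrete characteristic far from its correct path.

In this paper we prove convergence of the second-order method itself. Let $f\in C^2$ be uniformly convex, $u_0\in L^\infty$ and $p_T$ Lipschitz continuous. Let $h=\Delta x$, and fix $\Delta t/\Delta x$ below a threshold that depends only on $f$ and $\|u_0\|_\infty$. For every limiter parameter $\theta\in[1,2]$, Theorem 5.1 gives

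$$\|p_h(\cdot,t)-p(\cdot,t)\|_{L^\infty(\mathbb R)}\le C\operatorname{Lip}(p_T)\Big(\frac{h}{t+t_*}\Big)^{3/8}|\log h|^{11/8}$$

at the time levels with $t+t_*>0$. Here $t_*=0$ for general data, and $t_*>0$ if $(u_0)_x$ is bounded above, as in [2, Theorem 5.2]. Nothing is assumed about the computed state, or about the number and position of the shocks. We know of no earlier convergence proof for this method.

The proof has two main parts. First, we correct the quadratic entropy by squared jumps, with different coefficients for upward and downward jumps, and obtain a fully discrete cell entropy inequality. This part uses the Engquist–Osher splitting [7] and a decomposition into levels, as in kinetic formulations [16]. Second, we test the inequality with an exponential of the Lax–Hopf action. This controls the numerical solution pointwise near exact characteristics, which then act as barriers for the discrete ones.

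That one entropy suffices for a convex flux is due to Panov [19]. Combining it with the Hamilton–Jacobi primitive and Tartar's div-curl argument is the idea of De Lellis, Otto and Westdickenberg [5], made quantitative by Lamy and Otto [14]. We also use the relative entropy method of Dafermos and DiPerna; see [3].

Section 2 collects facts about the adjoint equation, and Sect. 3 specifies the method. The entropy inequality is derived in Sect. 4, and the convergence theorems in Sect. 5.

## 2 The adjoint equation

Throughout, we assume that

$$f\in C^2(\mathbb R),\qquad f''\ge c_f>0,\qquad u_0\in L^\infty(\mathbb R). \tag{2.1}$$

After adding constants to $u$ and $f$, we may suppose that $f(0)=f'(0)=0$. Set $B=\|u_0\|_\infty$, and let $a_*$ and $M$ be the maxima of $|f'|$ and $f''$ on $[-B-1,B+1]$. Define

$$L(z)=\max_{|k|\le B+1}\{kz-f(k)\}.$$

Thus $L'$ is $(f')^{-1}$ truncated at $\pm(B+1)$.

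We recall some classical facts [3, Chap. 11]. Let $U(\cdot,0)$ be a primitive of $u_0$. Then $u=U_x$, where

$$U(x,t)=\min_y\Big\{U(y,s)+(t-s)L\Big(\frac{x-y}{t-s}\Big)\Big\},\qquad 0\le s<t. \tag{2.2}$$

The truncation in $L$ has no effect, since $|u|\le B$.

A segment $\gamma(t)=y+tf'(k)$ is a *genuine characteristic on $[0,T']$* if $y$ is a minimizer in (2.2) for the point $(\gamma(T'),T')$ and $s=0$. Every point is the end of such a segment. One has $|k|\le B$ and $u(\gamma(t),t)=k$ for $0<t<T'$. Moreover, $\gamma(s)$ is a minimizer for $(\gamma(t),t)$ whenever $s<t\le T'$.

Fix $t_*\in[0,T]$ such that $t_*(f'(u_0))_x\le1$ in distributions. The value $t_*=0$ is always allowed, and one can take $t_*>0$ if $(u_0)_x$ is bounded above. Oleinik's inequality reads $(f'(u))_x\le1/(t+t_*)$.

Hence, if $t+t_*>0$, exactly one forward Filippov trajectory of $f'(u)$ starts at $(x,t)$. Let $Y(x,t)$ be its position at time $T$. The function $Y$ is nondecreasing in $x$ and constant along genuine characteristics. For $t\le t'\le T$,

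$$|Y(x,t)-Y(x',t')|\le K(t')\big(|x-x'|+a_*(t'-t)\big),\qquad K(t):=\frac{2T}{t+t_*}. \tag{2.3}$$

For Lipschitz continuous $p_T$, the reversible solution of (1.2) is [1, Sect. 4]

$$p(x,t)=p_T(Y(x,t)). \tag{2.4}$$

## 3 Numerical method

We now specify the one-dimensional method of [2, Sect. 3]. Let $x_j=jh$, $\tau=\lambda h$, $t^n=n\tau$ and $T=N_T\tau$. We always assume that $\lambda\le1$ and $4\lambda a_*\le1$.

### 3.1 Central-upwind scheme for (1.1b)

For a sequence $(u_j)$ and $\theta\in[1,2]$, set

$$d_j=u_{j+1}-u_j,\qquad m_j=\tfrac12(u_j+u_{j+1}),\qquad s_j=\tfrac12\operatorname{minmod}\Big(\theta d_{j-1},\frac{d_{j-1}+d_j}2,\theta d_j\Big).$$

If $d_{j-1}d_j\le0$, then $s_j=0$. Otherwise $s_j$ has the sign of $d_j$, and

$$\tfrac12\min\{y,z\}\le|s_j|\le\min\Big\{y,z,\frac{y+z}4\Big\},\qquad y=|d_{j-1}|,\quad z=|d_j|. \tag{3.1}$$

The values $l_j=u_j+s_j$ and $r_j=u_{j+1}-s_{j+1}$ at $x_{j+1/2}$ therefore lie between $u_j$ and $u_{j+1}$. The numerical flux is $F_j=F(l_j,r_j)$, where $F(0,0)=0$ and otherwise

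$$F(l,r)=\frac{a^+f(l)-a^-f(r)+a^+a^-(r-l)}{a^+-a^-}. \tag{3.2}$$

Here $a^+$ and $a^-$ are the largest and the smallest of $f'(l)$, $f'(r)$ and $0$.

Put $H_j=F_{j-1}-F_j$. The scheme starts from the cell averages $u^0_j$ of $u_0$ and is advanced by the third-order SSP Runge–Kutta method:

$$\begin{gathered}u^{(0)}=u^n,\qquad u^{(1)}=u^n+\lambda H^{(0)},\qquad u^{(2)}=u^n+\tfrac\lambda4\big(H^{(0)}+H^{(1)}\big),\\ u^{n+1}=u^{(3)}=u^n+\lambda\sum_{\alpha=0}^2b_\alpha H^{(\alpha)},\qquad (b_0,b_1,b_2)=\big(\tfrac16,\tfrac16,\tfrac23\big).\end{gathered} \tag{3.3}$$

We regard it as defined for all $n\ge0$. The reconstruction is $\tilde u^n(x)=u_j^n+2s_j^n(x-x_j)/h$ on $[x_{j-1/2},x_{j+1/2})$.

All stage values lie in $[-B,B]$. Indeed, for some $\xi$ between $l$ and $r$,

$$F(l,r)=f(l)+a^-(\xi-l)=f(r)-a^+(r-\xi). \tag{3.4}$$

Hence $w_2-2\lambda\big(F(w_2,w_3)-F(w_1,w_2)\big)$ is a convex combination of $w_1,w_2,w_3\in[-B,B]$. The Euler step $u_j+\lambda H_j$ is the mean of these expressions for the triples $(l_{j-1},r_{j-1},l_j)$ and $(r_{j-1},l_j,r_j)$. Finally, (3.3) is built from convex combinations of Euler steps.

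### 3.2 Discrete characteristics for (1.2)

The $i$th point starts at $X_i^{N_T}=x_i$ and carries a fixed value $p_i$. It moves backward by Heun's method:

$$\begin{aligned}X_i^*&=X_i^{n+1}-\tau f'\big(\tilde u^{n+1}(X_i^{n+1})\big),\\ X_i^n&=X_i^{n+1}-\frac\tau2\Big[f'\big(\tilde u^{n+1}(X_i^{n+1})\big)+f'\big(\tilde u^n(X_i^*)\big)\Big].\end{aligned} \tag{3.5}$$

The value $p_h(x,t^n)$ is obtained by linear interpolation between the nearest points $X_i^n\le x\le X_{i'}^n$, with ties resolved arbitrarily. The points may cross. They are never projected, inserted or removed.

*Remark 3.1* Suppose that $d_{j-2}=d_{j-1}=d_j=d>0$ and $d_{j+1}=0$ near a state with $f'>0$. Then $H_{j+1}-H_j=f'(u_j)d/2+O(d^2)$, which is positive for small $d$. The largest upward jump can thus grow, so the usual proof of the discrete OSLC is not available.

## 4 A discrete entropy inequality

We write $A\lesssim A'$ for $A\le CA'$. In this section all constants depend only on $f$ and $B$.

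Let $d^\pm=\max\{\pm d,0\}$, $\Psi(u)=\int_0^uf$ and $q(u)=uf(u)-\Psi(u)$. We introduce the entropy and the dissipation

$$\begin{aligned}E_j&=\frac{u_j^2+u_{j+1}^2}4+\frac{(d_j^+)^2}4-\frac{(d_j^-)^2}{16}=\frac{m_j^2}2+\frac38(d_j^+)^2+\frac1{16}(d_j^-)^2,\\ D_j&=|u_j|(d_j-d_{j-1})^2+|d_j|^3.\end{aligned} \tag{4.1}$$

The derivative of $\sum_iE_i$ with respect to $u_j$ is

$$v_j=u_j-\tfrac12(d_j^+-d_{j-1}^+)-\tfrac18(d_j^--d_{j-1}^-).$$

### 4.1 The semi-discrete scheme

**Lemma 4.1** *If only finitely many $d_j$ are nonzero, then*

$$P(u):=\sum_jv_jH_j+q(u_{+\infty})-q(u_{-\infty})\le-c\sum_jD_j.$$

*Proof. Step 1: decomposition into levels.* Write

$$F(l,r)=f(\max\{l,0\})+f(\min\{r,0\})+\Xi(l,r).$$

By (3.2), $\Xi=0$ unless $lr<0$. If $lr<0$, the inequalities $0\le f(\xi)\le\xi f'(\xi)$ give

$$0\le\frac{\Xi(l,r)}{l-r}\le\bar a:=\frac{a^+|a^-|}{a^++|a^-|}\le\min\{a^+,|a^-|\}. \tag{4.2}$$

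For $k>0$, let

$$I_j(k)=\int_{l_{j-1}}^{l_j}\mathbf 1_{\{\xi>k\}}(\xi-v_j)\,d\xi,\qquad g_j=\tfrac3{16}(d_j^-)^2-\tfrac12d_j^-|s_j|.$$

Set $G_j(k)=0$ for $k\ge l_j$. For $k<l_j$, set

$$G_j(k)=\begin{cases}\frac12d_j(d_j-s_j),&d_j\ge0,\\ \min\{g_j,0\},&d_j<0,\ d_{j-1}<0,\\ \frac18d_j^-\min\{d_j^-,u_j-k\},&d_j<0\le d_{j-1}.\end{cases}$$

In the last two cases $G_j\le g_j$. Define

$$N_j=G_j-G_{j-1}-I_j,\qquad \mathcal N=\int_0^\infty f''(k)\sum_jN_j(k)\,dk.$$

Let $\mathcal N^*$ be the same quantity for the reflected sequence $(-u_{-j})$ and the flux $f(-u)$. The reflection exchanges left and right and preserves the signs of the differences.

We have $\max\{f'(\xi),0\}=\int_0^\infty f''(k)\mathbf 1_{\{\xi>k\}}dk$, and the terms $G_j$ telescope. Consequently,

$$P=-\mathcal N-\mathcal N^*+\sum_j\Xi(l_j,r_j)(v_{j+1}-v_j). \tag{4.3}$$

*Step 2: $N_j\ge0$.* The segment from $l_{j-1}$ to $l_j$ contains $u_j$. If $k$ is at least as large as both ends, then $N_j=0$. If $d_{j-1}=0$, then $N_j=G_j\ge0$. We call $N_j$ *ascending* if $d_{j-1}>0$ and *descending* if $d_{j-1}<0$.

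In the ascending case put $y=d_{j-1}$, $z=d_j^+$, $s=s_j$ and $\rho=u_j-l_{j-1}\in[0,y]$. Suppose first that $d_j\ge0$. For $k<l_{j-1}$ we have $2I_j=s^2-\rho^2+(z-y)(s+\rho)$, and hence

$$\begin{aligned}2N_j&=(\rho-z/2)^2+\tfrac34z^2-s^2-(2z-y)s\\&\ge(\rho-z/2)^2+\tfrac3{16}\min\{(y-z)^2,4z^2\}.\end{aligned} \tag{4.4}$$

The inequality follows from concavity in $s\in[0,(y+z)/4]$.

For $l_{j-1}\le k<l_j$ put $\zeta=l_j-k$, $\rho'=z-s$ and $b=s+(z-y)/2$. By (3.1), $b\le z-s$ and $2b\le z+s$. Thus $b\le\min\{\rho',2z/3\}$, and

$$N_j=\tfrac12z\rho'-\zeta b+\tfrac12\zeta^2\ge\max\big\{\tfrac16z\rho',\ \tfrac12(\rho'-\zeta)^2\big\}. \tag{4.5}$$

If $d_j<0$, then $z=s=0$. Put $\zeta'=\min\{\rho,u_j-k\}$. The above expressions for $N_j$ are at least $\zeta'^2/2$, and one must add to them

$$\tfrac18d_j^-\big(\min\{d_j^-,u_j-k\}-\zeta'\big).$$

This term is negative only if $d_j^-<\zeta'$, and it is then at least $-\zeta'^2/8$. So the lower bounds in (4.4) and (4.5) remain true with a factor $3/4$.

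In the descending case put $y=d_{j-1}^-$, $z=d_j^-$, $s=|s_j|$ and $\rho=l_{j-1}-u_j$. Also put $\eta=z-y$ and $\chi=\rho-y/2$. The terms with $d_j^+$ in $v_j$ and $G_j$ only increase $N_j$, so we omit them. The integral over the whole segment is then $I=(s^2-\rho^2)/2-\eta(s+\rho)/8$, and

$$A_j:=I+g_{j-1}=\tfrac18s(4s-\eta)-\tfrac3{16}y^2-\tfrac12\chi^2-\tfrac18\eta\rho.$$

With $\eta_1=\min\{\eta,2y\}$, we claim that

$$A_j\le g_j-\tfrac7{128}\eta^2,\qquad A_j\le-\tfrac1{16}y^2+\tfrac1{128}\eta_1^2\le-\tfrac1{32}y^2. \tag{4.6}$$

For the first bound, note that $A_j-g_j$ increases with $s\ge0$. At $s=(y+z)/4$ it equals $-\eta^2/16-\chi^2/2-\eta\chi/8$. For the second, use $4s-\eta\le2y$, $s\le y/2+\eta_1/4$ and $\eta\rho\ge\eta_1\rho$. These give $A_j\le-y^2/16-\chi^2/2-\eta_1\chi/8$. Maximizing over $\chi$ proves both bounds.

For $k<l_j$ we obtain

$$N_j\ge\big(\min\{g_j,0\}-A_j\big)+\big(g_{j-1}-G_{j-1}\big), \tag{4.7}$$

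and both brackets are nonnegative.

For $l_j\le k<l_{j-1}$, let $\vartheta=(l_{j-1}-k)/(l_{j-1}-l_j)$. Then

$$N_j\ge-(1-\vartheta)\min\{g_{j-1},0\}+\vartheta y^2/32. \tag{4.8}$$

If $d_{j-2}<0$, this follows from (4.6) and from $I_j(k)\le\vartheta I$, which holds by convexity in $k$. If $d_{j-2}\ge0$, then $\rho=y$ and $g_{j-1}>0$. With $\zeta=l_{j-1}-k\le y+s$ we have

$$-I_j\ge\zeta(y+\eta/8-\zeta/2)\ge\zeta y/4,\qquad G_{j-1}\le\zeta y/8.$$

Thus $N_j\ge\zeta y/8\ge\vartheta y^2/8$, and (4.8) follows. This proves $N_j\ge0$ in all cases.

We record one more bound for the descending case. If $z\le2y$ and $l_j\le k<u_j$, then

$$N_j\ge-A_j+\int_{l_j}^k(v_j-\xi)\,d\xi\ge\tfrac7{128}y^2. \tag{4.9}$$

Here we used $|\eta|\le y$ in (4.6). The integral is nonnegative because $(l_j+k)/2\le u_j-s/2\le u_j-\eta/8=v_j$, by the lower bound in (3.1).

*Step 3: coercivity.* If $k$ lies strictly between $u_j$ and $u_{j+1}$, then

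$$N_j+N_{j+1}\ge z_k^2/128,\qquad z_k:=\max\{u_j,u_{j+1}\}-k. \tag{4.10}$$

To see this, we distinguish three cases.

- If $d_j>0$, then (4.5) applies at $j$ or at $j+1$, with $\rho'+\zeta\ge z_k$. Since $z\ge\rho'$, its right-hand side is at least $(\rho'+\zeta)^2/40$.
- If $d_j<0$ and $k\ge l_j$, then $z_k\le|s_j|\le y:=d_{j-1}^-$. In (4.8) we have $\vartheta\ge z_k/y$, so $N_j\ge z_k^2/32$.
- If $d_j<0$ and $k<l_j$, put $y=d_{j-1}^-$ and $z=d_j^-$. Apply (4.8) at $j+1$ and, when $y>0$, (4.7) at $j$. Together with (4.6), they give $N_j+N_{j+1}\ge((1-\vartheta)y^2+\vartheta z^2)/32$. It remains to note that $z_k\le(1-\vartheta)y+2\vartheta z$.

When $d_j<0$, only descending terms have been used.

Next, if $k<\min_{|i-j|\le2}u_i$, then

$$N_{j-1}+N_j+N_{j+1}\ge c(d_j-d_{j-1})^2. \tag{4.11}$$

We first control $(d_j^+-d_{j-1}^+)^2$. If $d_{j-1}\le0$, then $N_j\ge(d_j^+)^2/2$. If $y=d_{j-1}>0$, then (4.4) suffices unless both $z<y/3$ and $\rho<y/3$. In that event $s_{j-1}>2y/3$, so $d_{j-2}>5y/3$, and (4.4) at $j-1$ gives $N_{j-1}\ge y^2/24$.

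We next control $(d_j^--d_{j-1}^-)^2$. If $d_{j-1}\ge0>d_j$, then (4.7) gives $N_{j+1}\ge g_j-G_j\ge d_j^2/16$. If $d_{j-1}<0$, it gives $N_j+N_{j+1}\ge g_j-A_j\ge7\eta^2/128$. This proves (4.11).

Integrate (4.10), (4.11) and their reflections in $k$. The first pair controls $\sum|d_j|^3$. The second controls $\sum|u_j|(d_j-d_{j-1})^2$ up to a multiple of $\sum|d_j|^3$. Hence

$$\mathcal N+\mathcal N^*\ge c\sum_jD_j. \tag{4.12}$$

*Step 4: transonic interfaces.* Let $l_jr_j<0$, so that $u_ju_{j+1}<0$. Put $d=|d_j|$ and $\delta=|l_j-r_j|\le d$. Denote the corresponding summand in (4.3) by $\Pi_j$.

We absorb $\Pi_j$ using the levels $0<k<\max\{l_j,r_j\}$. The integral of $f''$ over these levels is $a^+$, and over the reflected levels it is $|a^-|$.

**(a)** If $d_j<0$ and $l_j>r_j$, then $\Xi\ge0$ and $v_{j+1}-v_j\le-3d/4$. So $\Pi_j\le0$.

**(b)** If $d_j<0$ and $l_j<r_j$, then $\delta=|s_j|+|s_{j+1}|-d>0$, which forces $d_{j\pm1}<0$. With $S=|d_{j-1}|+|d_{j+1}|$,

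$$\delta\le(S-2d)/4,\qquad v_j-v_{j+1}=(S+6d)/8.$$

Let $y_\pm=|d_{j\pm1}|$ if this number is at least $d/2$, and $y_\pm=0$ otherwise. Put $S'=y_-+y_+$. Since $S>2d$, we have $S\le S'+d/2$. By (4.2) and the Cauchy–Schwarz inequality,

$$\Pi_j\le\frac{\bar a}{32}\Big(S'-\frac{3d}2\Big)\Big(S'+\frac{13d}2\Big)\le\frac2{39}\bar aS'^2\le\frac2{39}\big(a^+y_-^2+|a^-|y_+^2\big).$$

By (4.9), this is at most $256/273$ times the contribution of $N_j$ and its reflection.

**(c)** If $d_j>0$ and $l_j>r_j$, then $\delta=s_j+s_{j+1}-d$ and $d_{j\pm1}>0$. By (3.1),

$$v_{j+1}-v_j=2d-\tfrac12(d_{j-1}+d_{j+1})\le d-2\delta.$$

We may thus assume $d>2\delta$. For $0<k<l_j$, (4.5) gives $N_j\ge\Upsilon(d-s_j)$, where

$$\Upsilon(x)=\min_{0\le\zeta\le\delta}\big\{\tfrac12d\,x-\zeta x+\tfrac12\zeta^2\big\}.$$

The function $\Upsilon$ is concave and nonnegative on $[0,d]$, and $\Upsilon(0)=0$. Therefore

$$\Upsilon(d-s_j)+\Upsilon(d-s_{j+1})\ge\Upsilon(d-\delta)=\tfrac12\big[(d-2\delta)^2+\delta(d-2\delta)+\delta^2\big]\ge\tfrac32\delta(d-2\delta).$$

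So $\Pi_j\le\bar a\delta(d-2\delta)$ is at most $2/3$ times the contribution of $N_j$ and its reflection.

**(d)** If $d_j>0$ and $l_j<r_j$, then

$$\Pi_j\le\bar a\,d\sum_\pm\big(\tfrac12d_{j\pm1}^++\tfrac18d_{j\pm1}^--d\big)^+.$$

By reflection, it suffices to treat the following two situations, for $0<k<r_j$.

- If $z=d_{j+1}>2d$, then (4.5) gives $d(z/2-d)\le(z-d)^2/8\le\frac34N_{j+1}$.
- If $z=-d_{j-1}>8d$, then $u_j<k$ and $u_{j-1}-k\ge7z/8$. Hence (4.10) gives $d(z/8-d)\le z^2/256\le\frac{32}{49}(N_{j-1}+N_j)$, where only descending terms are needed.

No term is used twice. Indeed, a sign change $u_i<0<u_{i+1}$ uses at most one of the ascending terms $N_i,N_{i+1}$. At a sign change $u_i>0>u_{i+1}$, the descending terms among $N_i,N_{i+1}$ are used either in (b), when $d_{i+1}<0$, or in (d), when $d_{i+1}>0$. Two sign changes of the same direction are never adjacent.

All the fractions above are smaller than $19/20$. Thus $P\le-(\mathcal N+\mathcal N^*)/20$, and (4.12) completes the proof. $\square$

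### 4.2 The fully discrete scheme

Let $j_0$ be an absolute integer, which we enlarge finitely many times. For $u=u^n$, with maxima taken over $|i-j|,|i'-j|\le j_0$, set

$$\sigma_j=\max|d_i|,\qquad e_j=\max|d_i-d_{i'}|+\sigma_j^2,\qquad \nu_j=|u_j|e_j+\sigma_j^2,\qquad \omega_j=(|u_j|+\sigma_j)\sigma_j^2.$$

Then $\nu_j\lesssim e_j\lesssim\sigma_j\lesssim1$, and

$$\nu_j^2\lesssim|u_j|e_j^2+\sigma_j^3\lesssim\sum_{|i-j|\le j_0}D_i. \tag{4.13}$$

By (3.1), both $l_j$ and $r_j$ equal $m_j+O(e_j)$. Since $|f'(\xi)|\le M|\xi|$, (3.4) yields

$$F_j=f(m_j)+O(\nu_j),\qquad H_j=-f'(u_j)d_j+O(\nu_j),\qquad H_{j+1}-H_j=O(\nu_j).$$

We apply these relations to the stages in turn. With $(\mathsf c_0,\dots,\mathsf c_3)=(0,1,\frac12,1)$, we find

$$\begin{aligned}u_j^{(\alpha)}&=u_j-\mathsf c_\alpha\lambda f'(u_j)d_j+O(\lambda\nu_j),& d_j^{(\alpha)}&=d_j+O(\lambda\nu_j),\\ F_j^{(\alpha)}&=f(m_j)-\mathsf c_\alpha\lambda f'(u_j)^2d_j+O(\nu_j),& H_j^{(\alpha)}&=-f'(u_j)d_j+O(\nu_j).\end{aligned} \tag{4.14}$$

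At each stage, the first line shows that the quantities $\sigma,e,\nu,\omega$ of that stage are bounded by multiples of those of $u$. This justifies the second line and the passage to the next stage.

The means $m_j$ satisfy

$$m_j^{n+1}=m_j^n-\lambda(\bar F_{j+1}^n-\bar F_j^n),\qquad \bar F_j^n:=\frac12\sum_\alpha b_\alpha\big(F_{j-1}^{(\alpha)}+F_j^{(\alpha)}\big), \tag{4.15}$$

and (4.14) gives

$$\bar F_j^n=f(u_j)-\tfrac\lambda2f'(u_j)^2d_j+O(\nu_j). \tag{4.16}$$

**Proposition 4.2** *There are $\lambda_0,c_1>0$, depending only on $f$ and $B$, with the following properties. If $\lambda\le\lambda_0$, there exist $Q_j^n=u_j^n\bar F_j^n-\Psi(u_j^n)+O(\omega_j^n)$ such that*

$$\frac{E_j^{n+1}-E_j^n}\tau+\frac{Q_{j+1}^n-Q_j^n}h\le-\frac{c_1}hD_j^n. \tag{4.17}$$

*Moreover, for positive summable weights with $|\log(\psi_{j+1}/\psi_j)|\le1$,*

$$\sum_j\psi_jD_j^n\le8\sum_j\psi_jD_j^{n+1}. \tag{4.18}$$

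*Proof.* Suppose first that only finitely many $d_j$ are nonzero. Expanding (3.3) and using $H^{(\alpha)}-H^{(0)}=O(\nu)$, we get

$$\begin{aligned}&\frac12\sum_j\big((u_j^{n+1})^2-(u_j^n)^2\big)-\lambda\sum_{\alpha,j}b_\alpha u_j^{(\alpha)}H_j^{(\alpha)}\\&\qquad=\frac{\lambda^2}6\sum_jH_j^{(0)}\big(2H_j^{(2)}-H_j^{(1)}-H_j^{(0)}\big)+O\Big(\lambda^2\sum_j\nu_j^2\Big).\end{aligned}$$

After summation by parts, the first sum on the right becomes

$$\sum_j\big(H_{j+1}^{(0)}-H_j^{(0)}\big)\big(2F_j^{(2)}-F_j^{(1)}-F_j^{(0)}\big).$$

Both factors are $O(\nu_j)$ by (4.14).

The function $(d^+)^2/4-(d^-)^2/16$ has a Lipschitz derivative, and all stage increments of $d_j$ are $O(\lambda\nu_j)$. The corresponding Runge–Kutta error for this part of $E_j$ is therefore $O(\lambda^2\nu_j^2)$. By Lemma 4.1 and (4.13), for small $\lambda$,

$$\frac1\lambda\sum_j(E_j^{n+1}-E_j^n)+q(u_{+\infty})-q(u_{-\infty})\le\sum_\alpha b_\alpha P(u^{(\alpha)})+C\lambda\sum_jD_j\le-c_1\sum_jD_j. \tag{4.19}$$

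We now localize this inequality. Put $Q_j^\circ=u_j\bar F_j-\Psi(u_j)$ and

$$\pi_j=(E_j^{n+1}-E_j^n)/\lambda+Q_{j+1}^\circ-Q_j^\circ+c_1D_j.$$

The number $\pi_j$ depends only on the values $u_i$ with $|i-j|\le j_0$. By (4.14)–(4.16),

$$\pi_j=\tfrac12d_j(\bar F_j+\bar F_{j+1})-\int_{u_j}^{u_{j+1}}f(\xi)\,d\xi+O(\omega_j)=O(\omega_j).$$

Let $u$ be any sequence in $[-B,B]$, and let $i\le i'$. Replace $u$ by $u_i$ to the left of $i$ and by $u_{i'}$ to the right of $i'$. For the new sequence, (4.19) states that $\sum\pi_j\le0$. At distance greater than $j_0$ from $i$ and $i'$, its terms agree with the original ones inside the interval and vanish outside. After enlarging $j_0$, we obtain for the original sequence

$$\sum_{i\le j<i'}\pi_j\le C(\omega_i+\omega_{i'}).$$

Define $\Theta_{i'}=\inf_{i\le i'}\big\{C\omega_i-\sum_{i\le j<i'}\pi_j\big\}$. Then $|\Theta_j|\le C\omega_j$ and $\Theta_{j+1}\le\Theta_j-\pi_j$. Hence $Q=Q^\circ+\Theta$ satisfies (4.17).

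Finally, (4.13) and (4.14) imply

$$D_j^n\le4D_j^{n+1}+C\lambda\sum_{|i-j|\le j_0}D_i^n.$$

Multiplying by $\psi_j$, summing and reducing $\lambda_0$ gives (4.18). $\square$

## 5 A convergence analysis

From now on, $\lambda\le\lambda_0$ is fixed, $h\le1/3$ and $\ell=|\log h|$. Constants may also depend on $\lambda$ and $T$, but not on $h$, $\theta$ or $t_*$.

### 5.1 A continuous form of the scheme

Let $\beta_i$ be the centered cardinal B-spline of degree $i$. To values $g_j^n$ placed at nodes $(\bar x_j,\bar t^n)$ we associate the function

$$[g]_{i,i'}(x,t)=\sum_{j,n}g_j^n\,\beta_i\Big(\frac{x-\bar x_j}h\Big)\beta_{i'}\Big(\frac{t-\bar t^n}\tau\Big),\qquad t\ge\tau.$$

We use the following functions:

- $\hat u=[m]_{2,2}$ and $\hat E=[E]_{2,2}$, with nodes $(x_{j+1/2},t^n)$;
- $\hat F=[\bar F]_{3,1}$ and $\hat Q=[Q]_{3,1}$, with nodes $(x_j,t^{n+1/2})$;
- $\hat D=[D]_{2,1}$, with nodes $(x_{j+1/2},t^{n+1/2})$.

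Since $\beta_i'(x)=\beta_{i-1}(x+\frac12)-\beta_{i-1}(x-\frac12)$, relations (4.15) and (4.17) become

$$\hat u_t+\hat F_x=0,\qquad \hat E_t+\hat Q_x\le-c_1\hat D/h. \tag{5.1}$$

For $x$ in cell $j$ and $t\in[t^{n+1/2},t^{n+3/2})$, write $\sigma=\sigma_j^n$ and $e=e_j^n$, and set

$$\nu=|\hat u|e+\sigma^2,\qquad \mathcal D=|\hat u|e^2+\sigma^3.$$

Thus $\nu^2\lesssim\mathcal D$.

Consider the affine function $\mathcal A=u_j^n+d_j^n\big(x-x_j-f'(u_j^n)(t-t^n)\big)/h$. By (4.14), the values of $m$ that enter $\hat u(x,t)$ differ from $\mathcal A$ at their nodes by $O(e)$. By (4.16), the values of $\bar F$ differ from $f(u_j^n)+f'(u_j^n)(\mathcal A-u_j^n)$ by $O(\nu)$. The splines are nonnegative and reproduce affine functions. Hence

$$\begin{gathered}\hat F=f(\hat u)+O(\nu),\qquad \hat Q=\hat u\hat F-\Psi(\hat u)+O\big((|\hat u|+\sigma)\sigma^2\big),\qquad 0\le\hat E-\tfrac12\hat u^2\lesssim\sigma^2,\\ h|\hat u_x|\lesssim\sigma\lesssim h|\hat u_x|+e,\qquad h^2|\hat u_{xx}|\lesssim e.\end{gathered} \tag{5.2}$$

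For $\hat Q$ we used that replacing a nearby value $u_i$ by $\hat u$ in $u_i\bar F_i-\Psi(u_i)$ changes this expression by $\int_{u_i}^{\hat u}(\bar F_i-f(\xi))\,d\xi=O((|\hat u|+\sigma)\sigma^2)$.

We also have $\tilde u^{n'}(x)=\hat u(x,t)+O(\sigma)$ when $|t-t^{n'}|\le\tau$. By (4.13) and (4.18), every positive integrable $\psi$ with $|\psi_x|\le\psi/h$ satisfies

$$\int\psi\hat D\,dx\ge c\int\psi\,\mathcal D\,dx. \tag{5.3}$$

Finally, let $\hat U_x=\hat u$ and $\hat U_t=-\hat F$. The discrete primitive of $u^0$ agrees with $U(\cdot,0)$ at the interfaces. A time step or a local average changes it by $O(h)$. We can therefore normalize $\hat U$ so that $\hat U(\cdot,\tau)=U(\cdot,\tau)+O(h)$.

### 5.2 A weighted relative entropy estimate

Fix a point $(x_a,t_a)$ with $2h<t_a\le T+1$. For $\tau\le t<t_a$, put

$$r=t_a-t,\qquad V=\hat U+rL\Big(\frac{x_a-x}r\Big),\qquad \kappa=L'\Big(\frac{x_a-x}r\Big),\qquad w=\hat u-\kappa,\qquad \Phi=\hat F-f(\kappa).$$

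Then $V_x=w$ and $V_t=-\Phi$. Also $\kappa_t+f(\kappa)_x=0$ and $|\kappa_x|\lesssim1/r$. Furthermore,

$$|V_x|\le2B+1,\qquad \operatorname{sign}(x-x_a)V_x\ge1\quad\text{for }|x-x_a|\ge a_*r. \tag{5.4}$$

For $\varepsilon>0$, define

$$\psi=e^{-V/\varepsilon},\qquad Z=\int\psi\,dx,\qquad \langle g\rangle=\frac1Z\int\psi g\,dx.$$

The relative entropy $R=\hat E-\kappa\hat u+\kappa^2/2$ satisfies $0\le R-w^2/2\lesssim\sigma^2$. We set

$$\mathcal R(t)=\langle R\rangle,\qquad \mathcal H(t)=\langle w^4\rangle+\frac\varepsilon h\langle\mathcal D\rangle,\qquad \mu=\min\{t,t_a-t\}.$$

**Lemma 5.1** *There is a constant $\Lambda\ge\max\{8,2B+1\}$ such that, for $\varepsilon\ge\Lambda h$ and $\tau\le t<t_a$,*

$$\mathcal R(t)\lesssim\frac\varepsilon\mu,\qquad \int_t^{t+\mu/2}\mathcal H\,ds\lesssim\frac{\varepsilon^2}\mu,\qquad \Big|\varepsilon\frac{Z'}Z\Big|\lesssim\mathcal H^{1/2}+\frac\varepsilon r. \tag{5.5}$$

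*Proof.* Let $S=\hat Q-q(\kappa)-\kappa\Phi$. By (5.1),

$$R_t+S_x\le-c_1\hat D/h-\kappa_x\big(\Phi-f'(\kappa)w\big).$$

By (5.2) and convexity,

$$-C\nu\le\Phi-f'(\kappa)w\le C(w^2+\nu).$$

Since $\psi_x=-\psi w/\varepsilon$, integration by parts gives

$$\varepsilon Z'/Z=\langle\Phi\rangle=\langle\Phi-f'(\kappa)w\rangle+\varepsilon\langle(f'(\kappa))_x\rangle.$$

This proves the last bound in (5.5), and it also gives $-Z'/Z\le C(\langle\nu\rangle/\varepsilon+1/r)$. Using (5.3), we obtain

$$\mathcal R'\le\frac1\varepsilon\langle\Phi R-wS\rangle-\frac ch\langle\mathcal D\rangle+\frac Cr\langle w^2+\nu\rangle+C\mathcal R\Big(\frac{\langle\nu\rangle}\varepsilon+\frac1r\Big). \tag{5.6}$$

By (5.2),

$$S=\int_\kappa^{\hat u}(\xi-\kappa)f'(\xi)\,d\xi+O\big(|w|\nu+(|\hat u|+\sigma)\sigma^2\big).$$

The principal part of $\Phi R-wS$ is therefore

$$-w\int_\kappa^{\hat u}\Big(\xi-\frac{\hat u+\kappa}2\Big)f'(\xi)\,d\xi\le-\frac{c_f}{12}w^4.$$

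For the remainder we use $|f(\hat u)-f(\kappa)|\lesssim(|\hat u|+|w|)|w|$ and $\sigma\lesssim h|\hat u_x|+e$. This gives

$$\Phi R-wS\le-\frac{c_f}{12}w^4+C\big(\nu w^2+\mathcal D+h^2|\hat u||w|\hat u_x^2\big).$$

In the last term, write $|w|\hat u_x=(w|w|/2)_x+|w|\kappa_x$ and integrate the first part by parts. By (5.2),

$$h^2\langle|\hat u||w|\hat u_x^2\rangle\lesssim\Big\langle|w|^3\sigma+w^2\sigma^2+|\hat u|e\,w^2+\frac hr|w|\sigma\Big\rangle.$$

We have $\nu^2+\sigma^4\lesssim\mathcal D$, $\mathcal R^2\lesssim\langle w^4+\mathcal D\rangle$ and $h\le\varepsilon$. For any $\eta>0$, Young's inequality thus bounds the sum of all error terms in (5.6) by

$$\frac\eta\varepsilon\langle w^4\rangle+\frac{C_\eta}\varepsilon\langle\mathcal D\rangle+\frac{C_\eta\varepsilon}{r^2}.$$

Choose $\eta=c_f/24$, and then choose $\Lambda$ large. We arrive at

$$\mathcal R'+\frac c\varepsilon\mathcal H\le\frac{C\varepsilon}{r^2},\qquad \mathcal R^2\lesssim\mathcal H. \tag{5.7}$$

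For large $C_1$, the function $C_1\varepsilon(1/t+1/r)$ is a supersolution of the resulting Riccati inequality. It exceeds the bounded function $\mathcal R$ at $t=\tau\le\varepsilon$. This gives the first bound in (5.5). Integration of (5.7) over $[t,t+\mu/2]$ gives the second. $\square$

**Lemma 5.2** *On $\mathbb R\times[\tau,T+1]$ one has $|\hat U-U|\lesssim h\ell$.*

*Proof.* The claim is clear for times up to $2h$. Let $t_a>2h$ and $\varepsilon=\Lambda h$. By (5.5) and the Cauchy–Schwarz inequality, $\varepsilon\log Z$ varies by $O(\varepsilon)$ on each interval $[t,t+\mu/2]$. The interval $[\tau,t_a-h]$ is covered by $O(\ell)$ of these.

By (5.4), $\varepsilon\lesssim Ze^{\min_xV/\varepsilon}\lesssim1$. Hence

$$\min_xV(x,t_a-h)=\min_xV(x,\tau)+O(h\ell).$$

The minimum on the right is $U(x_a,t_a)+O(h)$, by (2.2). The one on the left is $\hat U(x_a,t_a)+O(h)$, by (5.4). $\square$

### 5.3 The computed state near a genuine characteristic

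**Lemma 5.3** *Let $\gamma$ be a genuine characteristic on $[0,T']$, $T'\le T+1$, with speed $f'(k)$. Let $t_0=t^{n_0}\in(0,T')$ and $r_0=\min\{t_0,T'-t_0\}$. For $\Lambda h\ell\le\varepsilon\le r_0$, put*

$$\rho=(\varepsilon r_0)^{1/2},\qquad W^n=\sup_{|x-\gamma(t^n)|\le2\rho}|\tilde u^n(x)-k|.$$

*(i) One has $(W^{n_0})^2\lesssim\rho\varepsilon/(hr_0)$.*

*(ii) There are constants $c_2\le1/4$ and $C_2\ge1$ with the following property. If $\varepsilon=\Lambda h\ell$ and $r_0\ge C_2\varepsilon$, then $t_1:=c_2r_0(\varepsilon/r_0)^{1/8}/\ell$ satisfies*

$$t_1\ge2\tau,\qquad M\sum_{t_0-t_1\le t^n\le t_0}\tau W^n<\rho. \tag{5.8}$$

*Proof.* Take $t_a=t_0+r_0/2$ and $x_a=\gamma(t_a)$. We work on $I_0=[t_0-r_0/2,\,t_0+r_0/4]$, where $r_0/4\le\mu\le r\le r_0$. Put

$$\xi=x-\gamma(t),\qquad \tilde L(z)=L(f'(k)+z)-L(f'(k))-kz,\qquad r'=T'-t\ge\tfrac32r.$$

By Lemma 5.2, $V=U(x_a,t_a)+V_0+O(\varepsilon)$, where

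$$V_0=U(x,t)-U(\gamma(t),t)-k\xi+r\tilde L(-\xi/r).$$

Apply (2.2) between the times $t$ and $T'$, and between $0$ and $t$. Since equality holds along $\gamma$,

$$r\tilde L(-\xi/r)-r'\tilde L(-\xi/r')\le V_0\le r\tilde L(-\xi/r)+t\tilde L(\xi/t).$$

We have $0\le\tilde L''\le1/c_f$, and $\tilde L''\ge1/M$ on $(-c_f,c_f)$. It follows that

$$\partial_r\big(r\tilde L(-\xi/r)\big)=-\int_0^{-\xi/r}z\tilde L''(z)\,dz\le-c\min\{\xi^2/r^2,1\}.$$

Therefore

$$c\min\{\xi^2/r_0,r_0\}\le V_0\le C\xi^2/r_0.$$

Together with (5.4), this gives $Ze^{U(x_a,t_a)/\varepsilon}\lesssim\rho+r_0e^{-cr_0/\varepsilon}\lesssim\rho$. Consequently $\psi/Z\ge c/\rho$ on the strip $|\xi|\le4\rho$. On this strip $|\kappa-k|\lesssim\rho/r_0$. Lemma 5.1 now yields

$$\int_{|\xi|\le4\rho}R\,dx\lesssim\frac{\rho\varepsilon}{r_0}\quad(t\in I_0),\qquad \int_{I_0}\int_{|\xi|\le4\rho}\Big((\hat u-k)^4+\frac\varepsilon h\sigma^3\Big)dx\,dt\lesssim\frac{\rho\varepsilon^2}{r_0}. \tag{5.9}$$

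By (4.1), $R(x,t)$ is a spline average of the nonnegative numbers

$$\tfrac12\big(m_j^n-\kappa(x,t)\big)^2+\tfrac38\big((d_j^n)^+\big)^2+\tfrac1{16}\big((d_j^n)^-\big)^2.$$

At $t=t_0$ and for $x\in[x_j,x_{j+1}]$, the term $(j,n_0)$ has weight at least $3/8$. The first bound in (5.9) therefore gives $(u_j^{n_0}-k)^2\lesssim\rho\varepsilon/(hr_0)$ for $|x_j-\gamma(t_0)|\le3\rho$. This proves (i).

For (ii), let $\varsigma=\varepsilon/r_0$ and $b=r_0\varsigma^{7/8}\in[h,\rho]$. We compare $\hat u$ with its mean over an interval of length $b$. Recall that $h|\hat u_x|\lesssim\sigma$ and that $\sigma$ is constant on cells. For $|t-t^n|\le\tau/2$ we obtain

$$W^n\lesssim b^{-1/4}\|\hat u(\cdot,t)-k\|_{L^4}+b^{2/3}h^{-1}\|\sigma(\cdot,t)\|_{L^3},$$

with norms taken over $|\xi|\le4\rho$. If $t_1\ge2\tau$, Hölder's inequality in time and (5.9) give

$$\sum\tau W^n\lesssim b^{-1/4}t_1^{3/4}\Big(\frac{\rho\varepsilon^2}{r_0}\Big)^{1/4}+\frac{(bt_1)^{2/3}}h\Big(\frac{\rho\varepsilon h}{r_0}\Big)^{1/3}=\Big[\Big(\frac{c_2}\ell\Big)^{3/4}+(\Lambda c_2)^{2/3}\Big]\rho.$$

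Fix $c_2$ so small that the second inequality in (5.8) follows. Since $t_1=c_2\Lambda h\,\varsigma^{-7/8}$, the first one holds when $C_2$ is large. $\square$

### 5.4 Convergence of the adjoint and of the gradient

We next show that the exact forward flow returns each discrete characteristic almost to its starting point.

**Proposition 5.4** *For all $i$ and all $n\le N_T$ with $t^n+t_*>0$,*

$$|Y(X_i^n,t^n)-x_i|\le\Delta_n:=C\,\ell^{11/8}\Big(\frac h{t^n+t_*}\Big)^{3/8}. \tag{5.10}$$

*Proof.* We drop the index $i$ and put $Y^n=Y(X^n,t^n)$ and $\varepsilon=\Lambda h\ell$. Let $t_0=t^{n_0}$ be a time level with $r_0=\min\{t_0,T-t_0\}\ge C_2\varepsilon$. With $\rho$ and $t_1$ as in Lemma 5.3, we claim that

$$|Y^n-Y^{n_0}|\le K(t_0)\rho\qquad\text{for }t_0-t_1\le t^n\le t_0. \tag{5.11}$$

Choose a genuine characteristic on $[0,T]$ with $\gamma(T)=Y^{n_0}+K(t_0)\rho$, and put $\xi^n=X^n-\gamma(t^n)$. By (2.3) and the monotonicity of $Y$, we have $\xi^{n_0}\le-\rho$.

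Suppose that $\xi^n>0$ for some $n$ in the given range, and let $n_1$ be the largest such index. Let $n_2>n_1$ be the smallest index with $\xi^{n_2}\le-\rho$. A predictor or a full step in (3.5) changes the position relative to $\gamma$ by at most $2a_*\tau\le h/2$. All evaluations between the levels $n_1$ and $n_2$ thus take place within $2\rho$ of $\gamma$. By (5.8),

$$\rho<\xi^{n_1}-\xi^{n_2}\le M\sum_{n=n_1}^{n_2}\tau W^n<\rho,$$

which is impossible. So $X^n\le\gamma(t^n)$, and hence $Y^n\le\gamma(T)$. The lower bound is proved in the same way, and (5.11) follows.

The left-hand side of (5.10) never exceeds $2a_*T$. We may therefore assume that $t^n+t_*$, and with it $T$, is larger than a large fixed multiple of $\varepsilon$.

Starting from the last level not exceeding $T-C_2\varepsilon$, apply (5.11) repeatedly, moving back each time by $\lfloor t_1/\tau\rfloor\tau\in[t_1/2,t_1]$. Stop on reaching $t^n$ or a time below $C_2\varepsilon$. Since $\rho/t_1=\ell(\varepsilon/r_0)^{3/8}/c_2$ and $t_1\le r_0/4$, the increments add up to at most

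$$C\ell\int_{t^n/2}^TK(s)\Big(\frac\varepsilon{\min\{s,T-s\}}\Big)^{3/8}ds\lesssim\ell\Big(\frac\varepsilon{t^n+t_*}\Big)^{3/8}.$$

At most two time intervals remain, each of length $O(\varepsilon)$. By (2.3), they contribute $O(\varepsilon/(t^n+t_*))$, which is bounded by the same quantity. $\square$

These estimates lead to the main result.

**Theorem 5.1** *Assume (2.1), and let $\theta\in[1,2]$. There is $\lambda_0>0$, depending only on $f$ and $\|u_0\|_\infty$, such that the following holds for every fixed $\lambda=\tau/h\in(0,\lambda_0]$.*

*Let $t_*\in[0,T]$ satisfy $t_*(f'(u_0))_x\le1$. Let $p_T$ be Lipschitz continuous, let $p$ be the reversible solution of (1.2), and let $p_h$ be computed by the method of Sect. 3. Then, for $h\le1/3$ and every level $t^n\le T$ with $t^n+t_*>0$,*

$$\sup_{x\in\mathbb R}|p_h(x,t^n)-p(x,t^n)|\le\sup_i|p_i-p_T(x_i)|+C\operatorname{Lip}(p_T)\Big(\frac h{t^n+t_*}\Big)^{3/8}|\log h|^{11/8}.$$

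*The constant $C$ depends only on $f$, $\|u_0\|_\infty$, $\lambda$ and $T$.*

*Proof.* We omit the time $t^n$ from the notation. Let $X_i$ be the nearest point to the left of $x$. By (5.10),

$$x_i\le Y(X_i)+\Delta_n\le Y(x)+\Delta_n.$$

Choose a grid point $x_j\in[Y(x)-\Delta_n-h,\ Y(x)-\Delta_n)$. Then $Y(X_j)<Y(x)$, so $X_j<x$, and hence $X_j\le X_i$. It follows that $x_i\ge Y(X_j)-\Delta_n\ge x_j-2\Delta_n$.

The nearest point to the right is treated in the same way. Both points used in the interpolation thus satisfy

$$|x_i-Y(x,t^n)|\le3\Delta_n+h. \tag{5.12}$$

Since $p_h(x,t^n)$ is a convex combination of their values, the theorem follows from (2.4). $\square$

We turn to gradients. Let $\phi_\delta$ be an even, nonnegative, compactly supported Lipschitz function with unit integral. Let $\Gamma\in C^1(\mathbb R^2)$, and let $u_d$ be bounded and measurable. As in [2,23], consider

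$$J_\delta(u_0)=\int_0^1\Gamma\big((\phi_\delta*u)(x,T),(\phi_\delta*u_d)(x)\big)\,dx.$$

Under (2.1), and if $(u_0)_x$ is bounded above, the gradient $\nabla J_\delta(u_0)$ equals $p(\cdot,0)$, where $p$ is the reversible solution with

$$p_T(x)=\int_0^1\phi_\delta(x-z)\,\partial_1\Gamma\big((\phi_\delta*u)(z,T),(\phi_\delta*u_d)(z)\big)\,dz;$$

see [23, Theorem 5.3.1] and [2, Theorem 5.2]. Let $\tilde u_d$ be the piecewise constant function formed by the cell averages of $u_d$.

**Theorem 5.2** *Let $f$, $u_0$, $\theta$ and $\lambda$ be as in Theorem 5.1, and assume that $(u_0)_x$ is bounded above.*

*(a) Take the terminal values*

$$p_i=h\sum_{x_j\in[0,1)}\phi_\delta(x_i-x_j)\,\partial_1\Gamma\big((\phi_\delta*\tilde u^{N_T})(x_j),(\phi_\delta*\tilde u_d)(x_j)\big).$$

*Then $p_h(\cdot,0)\to\nabla J_\delta(u_0)$ in $L^s(\mathbb R)$ as $h\to0$, for all $1\le s\le\infty$. If $\partial_1\Gamma$ is locally Lipschitz continuous, the error is $O(h^{3/8}|\log h|^{11/8})$.*

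*(b) Take the terminal values $p_i=u_i^{N_T}-u_d(x_i)$, which correspond to (1.1a). Let $\gamma$ be a genuine characteristic on $[0,T']$ for some $T'>T$, and let $u_d$ be continuous at $\gamma(T)$. Then*

$$p_h(\gamma(0),0)\to u(\gamma(T),T)-u_d(\gamma(T))\qquad\text{as }h\to0.$$

*Proof.* We can choose $t_*>0$.

(a) By Lemma 5.2, a primitive of $\tilde u^{N_T}-u(\cdot,T)$ is uniformly $O(h\ell)$. A primitive of $\tilde u_d-u_d$ is uniformly $O(h)$. Since $\phi_\delta'\in L^1$, both convolutions are computed with a uniform error $O(h\ell)$. Hence $\sup_i|p_i-p_T(x_i)|\to0$, and this quantity is $O(h\ell)$ if $\partial_1\Gamma$ is locally Lipschitz continuous. Theorem 5.1 gives the claim for $s=\infty$. The other cases follow because $p_h(\cdot,0)$ and $p(\cdot,0)$ are supported in a fixed bounded interval.

(b) We may assume $T'\le T+1$. By (5.12), the two points used at $\gamma(0)$ start within $O(h^{3/8}\ell^{11/8})$ of $\gamma(T)$. Apply Lemma 5.3(i) with $t_0=T$ and $\varepsilon=h^{7/10}$. The radius $\rho$ is of order $h^{7/20}$, so for small $h$ both starting points lie within $2\rho$ of $\gamma(T)$. At these points $|u_i^{N_T}-u(\gamma(T),T)|=O(h^{1/40})$. The claim follows from the continuity of $u_d$ at $\gamma(T)$. $\square$

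*Remark 5.1* The limiter enters the proofs only through its sign conditions and (3.1). The theorems therefore also hold for van Leer's harmonic limiter.

*Remark 5.2* The threshold $\lambda_0$ is independent of $h$ and $T$, but we have not computed it, and it may be smaller than the CFL bound in [2]. We do not claim that the exponent $3/8$ is optimal. For the unsmoothed functional (1.1a), Theorem 5.2(b) makes no assertion inside shock funnels. Source terms, nonconvex fluxes and several space dimensions are not covered.
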